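\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The Limits of Accelerated Consensus by Velocity Memory for Second-Order Multi-Agent Systems with Unknown Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately the masses in a second-order multi-agent system (MAS) must be known for velocity memory to accelerate consensus.
Let $\kappa$ be the ratio of the extreme nonzero Laplacian eigenvalues.
For known equal masses, one memory tap reduces the time constant of consensus from order $\kappa$ to order $\sqrt\kappa$.
Here the masses are unequal and known only within a relative tolerance $\pm\delta$.
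For one-tap memory, the optimal worst-case convergence rate and control parameters are found in closed form on every connected network.
For $M$-tap memory and $\delta\le1/3$, the optimal worst-case time constant is proved to be of order $\sqrt\kappa+\kappa\min\{\delta,1/M\}$.
Moreover, as $\kappa\to\infty$, any $M\le4/\delta$ taps give the same leading-order rate as one tap, and this threshold is correct to within five taps.
Storing one past input instead of past velocities removes the limitation.
\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, second-order, memory, unknown masses, convergence rate.
\end{IEEEkeywords}

\section{Introduction}
Vehicles that move in formation are commonly modeled as double integrators coupled by a consensus protocol.
The time they need to agree grows with the eigenratio $\kappa=\lambda_N/\lambda_2$ of the graph Laplacian, and the aim of accelerated consensus is to weaken this dependence.

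The memoryless problem for discrete-time second-order MASs was studied by You and Xie \cite{you} and by Eichler and Werner \cite{eichler}.
Its optimal convergence rate satisfies $1-r^2=2/(\kappa+1)$.
Dai et al. \cite{dai} let each agent feed back $M$ of its own past velocities.
For $M=1$ they obtained the optimum
\begin{equation}\label{eq:nominal}
1-r^2=\frac{2}{1+\sqrt{2\kappa-1}},
\end{equation}
and for $M=2,3$ they observed small further gains numerically.
For first-order MASs, Yi et al. \cite{yi} had shown that one tap is optimal in the worst case.
In online optimization, Wu et al. \cite{wups} and Van Scoy and Bianchin \cite{vsb} bounded the rates of linear loops with several integrators.
In all these results, the only quantity that varies between modes is a single loop gain.

Some attention has been paid to the robustness of memory schemes.
Mohammadi et al. \cite{mrj} related the rate of momentum methods to their noise amplification.
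Wang et al. \cite{wang} determined how the memory depth affects the $H_2$ performance of first-order consensus.
G\"urb\"uzbalaban et al. \cite{dream} showed that a fixed delay destroys heavy-ball acceleration.
Unknown inertias were treated by Mei et al. \cite{mei}, who designed adaptive consensus algorithms.
We know of no work on the optimal rate of a memory protocol with unknown masses.

The question arises from the form of the protocol in \cite{dai}.
Its one-tap term is a positive feedback of the measured acceleration, and the optimal gain cancels all but a fraction $O(\kappa^{-1/2})$ of each agent's inertia.
An error in the mass is therefore large compared with what remains, and it cannot be absorbed into the Laplacian.

In this paper, each mass is an unknown number in $[1,\mu]$.
Thus the relative tolerance about the midpoint is $\delta=(\mu-1)/(\mu+1)$.
The contributions are as follows.

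(i) For one-tap memory, the optimal worst-case rate and control parameters are derived in closed form for all $\kappa>1$ and $\mu\ge1$.
Formula \eqref{eq:nominal} is the case $\mu=1$.
For $\mu>1$, the speedup over the memoryless protocol tends to the constant $1+1/\delta$ as $\kappa\to\infty$.

(ii) For $M$-tap memory and $\mu\le2$, the optimal worst-case time constant $1/(1-r)$ is within absolute constant factors of $\sqrt\kappa+\kappa\min\{\delta,1/M\}$.
Hence square-root acceleration is possible exactly when $\min\{\delta,1/M\}=O(\kappa^{-1/2})$.

(iii) For $1\le M\le4/\delta$, the optimal value of $\kappa(1-r)$ tends to $2/(\mu-1)$, independently of $M$.
For $\mu\le3$ and $M\ge4/\delta+5$, an explicit protocol has a strictly larger constant.

Several tools are borrowed.
The rescaled Jury test is used as in \cite{dai}.
The slit-plane mapping is the gain margin technique of Khargonekar and Tannenbaum \cite{kt}; see also \cite{yi,wcjg}.
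The reduction of a heterogeneous network to a convex combination of scalar responses is in the spirit of Lestas and Vinnicombe \cite{lv}.
Fej\'er polynomials were used for delayed feedback by Dmitrishin et al. \cite{dkks}.

Section II formulates the problem, and Section III reduces it to a scalar equation.
Section IV proves (i)--(iii).
Section V treats formation control and input memory.
Section VI gives examples, and Section VII concludes.

\section{Preliminaries and Problem Formulation}
This section fixes the notation and defines the worst-case convergence rate.

\subsection{Preliminaries}
Let $\mathcal G$ be a connected undirected network on $N\ge2$ agents, with weights $a_{ij}=a_{ji}\ge0$.
Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.
For $\kappa>1$, put $\ell=1/\kappa$, and let $\mathbb G_\kappa$ be the set of such networks with $\ell\le\lambda_2\le\lambda_N\le1$.
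The upper bound $1$ is a normalization that can be absorbed into the gains.
Every $\lambda\in[\ell,1]$ is an eigenvalue of a two-agent network in $\mathbb G_\kappa$.

We need the Jury criterion \cite{jury} for a closed disc.

\begin{lemma}\label{lem:jury}
Let $p$ be a real cubic with positive leading coefficient and roots $z_1,z_2,z_3$, and let $r>0$.
If all $|z_j|\le r$, then
\[
|z_1z_2z_3|\le r^3,\qquad p(r)\ge0\ge p(-r),\qquad \prod_{i<j}(r^2-z_iz_j)\ge0 .
\]
The last inequality is strict if all $|z_j|<r$.
Conversely, these conditions with the first one strict imply that all $|z_j|\le r$.
\end{lemma}

\begin{IEEEproof}
Take $r=1$. The direct statements follow by grouping conjugate factors.
For the converse, if $z_2=\bar z_1$ is not real, the second condition gives $|z_3|\le1$ and the third gives $|z_1|\le1$.
If all roots are real and $z_1>1$, then $p(1)\ge0$ forces another root $z_2\ge1$.
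Then $z_1z_2>1$, while $|z_1z_3|<1$ and $|z_2z_3|<1$, which violates the third condition.
The case $z_1<-1$ is symmetric.
\end{IEEEproof}

\subsection{Problem Formulation}
Agent $i$ has an unknown constant mass $m_i\in[1,\mu]$ and the dynamics
\begin{equation}\label{eq:agent}
x_i(k+1)=x_i(k)+\tau v_i(k),\qquad v_i(k+1)=v_i(k)+\frac{\tau}{m_i}u_i(k),
\end{equation}
where $\tau>0$ is the sampling period.
Equivalently, $1/m_i$ is an unknown actuator gain.
Write
\[
\Delta=\mu-1,\qquad \delta=\frac{\mu-1}{\mu+1}.
\]
All agents use the $M$-tap protocol of \cite{dai},
\begin{equation}\label{eq:protocol}
u_i(k)=\varepsilon_1\sum_j a_{ij}\big(x_j(k)-x_i(k)\big)+\varepsilon_2\sum_j a_{ij}\big(v_j(k)-v_i(k)\big)+\sum_{n=0}^M\theta_nv_i(k-n),
\end{equation}
with real parameters satisfying $\sum_n\theta_n=0$.

Let $\Phi$ be the closed-loop matrix for the state $(\bm x(k),\bm v(k),\dots,\bm v(k-M))$.
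The rigid motions $\bm x(k)=(c_0+k\tau c_1)\bm1$, $\bm v(k)=c_1\bm1$ span a two-dimensional invariant subspace with eigenvalue $1$.
Hence
\[
\chi(z)=\det(zI-\Phi)/(z-1)^2
\]
is a polynomial.

\begin{definition}
The convergence rate is the largest modulus of a root of $\chi$.
The worst-case rate of a protocol is the supremum of its convergence rate over $\mathcal G\in\mathbb G_\kappa$ and $m_1,\dots,m_N\in[1,\mu]$.
The infimum of the worst-case rate over $\varepsilon_1,\varepsilon_2,\theta_0,\dots,\theta_M$ is denoted by $r_M^*(\kappa,\mu)$.
\end{definition}

If the convergence rate is $r<1$, every trajectory approaches a rigid motion with error $O(\tilde r^{\,k})$ for each $\tilde r>r$.
Our goal is to determine $r_M^*(\kappa,\mu)$, which is nonincreasing in $M$.

\section{Consensus Analysis}
For unequal masses, the graph Fourier transform does not decouple the system.
In this section, it is replaced by one scalar equation.

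Define $a$, $b$ and a polynomial $h$ by
\begin{equation}\label{eq:abh}
a=\tau\varepsilon_2,\qquad b=\tau^2\varepsilon_1-\tau\varepsilon_2,\qquad (1-w)h(w)=-\tau\sum_{n=0}^M\theta_nw^{n+1}.
\end{equation}
Choosing the protocol amounts to choosing $a,b\in\mathbb R$ and a real polynomial $h$ with $h(0)=0$ and $\deg h\le M$.
Denote
\begin{equation}\label{eq:P}
P_{m,\lambda}(w)=(1-w)^2\big(m+h(w)\big)+\lambda w(a+bw),\qquad d_{m,\lambda}(z)=z^{M+2}P_{m,\lambda}(1/z).
\end{equation}

\begin{lemma}\label{lem:char}
Let $D=\operatorname{diag}\{m_1,\dots,m_N\}$ and $Z=D+h(1/z)I$. For $z\neq0$,
\[
\det D\cdot\det(zI-\Phi)=z^{MN}\det\big[(z-1)^2Z+(az+b)\mathcal L\big].
\]
\end{lemma}

\begin{IEEEproof}
A Schur complement eliminates the stored velocities and gives
\[
\det(zI-\Phi)=z^{MN}\det\begin{bmatrix}(z-1)I&-\tau I\\ \tau\varepsilon_1D^{-1}\mathcal L&(z-1)I+\tau D^{-1}\big(\varepsilon_2\mathcal L-\sum_n\theta_nz^{-n}I\big)\end{bmatrix}.
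\]
Expand the block determinant, whose upper blocks are scalar, and use $\tau\sum_n\theta_nz^{-n}=-(z-1)h(1/z)$.
\end{IEEEproof}

\begin{theorem}\label{thm:reduce}
Consider the MAS \eqref{eq:agent} under the protocol \eqref{eq:protocol} on $\mathcal G\in\mathbb G_\kappa$.
\\(i) If all masses equal $m$, then every root of $d_{m,\lambda_i}$, $i=2,\dots,N$, is a root of $\chi$.
\\(ii) For arbitrary masses, let $z\ne0$ be a root of $\chi$ with $m_i+h(1/z)\ne0$ for all $i$.
Then there are $\omega_i\ge0$ with $\ell\le\sum_i\omega_i\le1$ such that
\begin{equation}\label{eq:scalar}
(z-1)^2+(az+b)\sum_{i=1}^N\frac{\omega_i}{m_i+h(1/z)}=0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Part (i) follows by diagonalizing $\mathcal L$ in Lemma \ref{lem:char}.
For (ii), write $\mathcal L=UU^T$ with $U\in\mathbb R^{N\times(N-1)}$ and $U^TU=\operatorname{diag}\{\lambda_2,\dots,\lambda_N\}$.
Sylvester's determinant identity gives
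\[
\det D\cdot\chi(z)=z^{MN}\det Z\cdot\det\big[(z-1)^2I_{N-1}+(az+b)U^TZ^{-1}U\big],
\]
which also holds at $z=1$ by continuity.
The last matrix therefore has a unit null vector $\bm y$.
Evaluating its quadratic form at $\bm y$ gives \eqref{eq:scalar} with $\omega_i=|(U\bm y)_i|^2$, and $\sum_i\omega_i=\bm y^*U^TU\bm y\in[\lambda_2,\lambda_N]$.
\end{IEEEproof}

\begin{remark}
For equal masses, $\chi$ also contains the roots of $z^M(m+h(1/z))$.
They belong to the centroid and are not counted in \cite{dai}.
Our designs control these roots too, while our lower bounds on the rate use only Theorem \ref{thm:reduce}(i).
All results of Section IV therefore remain valid for one common unknown mass, with either definition of the rate.
\end{remark}

\section{Accelerated Consensus with Unknown Masses}
This section first solves the one-tap problem exactly.
It then finds the order of $1-r_M^*$ for every $M$, and the number of taps needed to improve on one.

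\subsection{Closed-Form Optimal Rate with One-tap Memory}
Let $M=1$ and $\vartheta=\tau\theta_0$. Then $h(w)=-\vartheta w$ and
\[
d_{m,\lambda}(z)=(z-1)^2(mz-\vartheta)+\lambda z(az+b).
\]
For $T>0$, denote
\[
e_m(T)=-bm-a\vartheta/T,\qquad J_{m,\lambda}(T)=\lambda e_m(T)-(1-T)(m-\vartheta/T)^2 .
\]
By Vieta's formulas, the roots of $d_{m,\lambda}$ satisfy
\begin{equation}\label{eq:vieta}
z_1z_2z_3=\vartheta/m,\qquad m^2\prod_{i<j}(T-z_iz_j)=T^2J_{m,\lambda}(T).
\end{equation}
The solution is expressed through the quantities
\[
S_m(\phi)=\frac{2(m-\phi)(1+\phi)}{(\kappa-1)(m-\phi)^2+m(m+1)},\qquad
y_m=\sqrt{\kappa+\frac{\kappa-1}{m}},\qquad \phi_m=\frac{my_m-1}{y_m+1},
\]
\[
W=\sqrt{\kappa^2\Delta^2+2\kappa(3\mu+1)+1},\qquad \phi_c=\frac{\kappa(\mu+1)+1-W}{2(\kappa-1)}.
\]

\begin{theorem}\label{thm:one}
Let $\kappa>1$, $\mu\ge1$ and $\phi^*=\min\{\phi_\mu,\phi_c\}$.
The optimal rate $r=r_1^*(\kappa,\mu)$ is given by
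\begin{equation}\label{eq:r1}
1-r^2=S_\mu(\phi^*)=\begin{cases}\dfrac{\mu+1}{\mu(1+y_\mu)},&\phi_\mu\le\phi_c,\\[3mm]\dfrac{2(1+\phi_c)}{W},&\phi_\mu\ge\phi_c,\end{cases}
\end{equation}
and is attained by
\begin{equation}\label{eq:gains}
\varepsilon_1^*=\frac{(1-r^2)(1+\phi^*)}{\tau^2},\qquad
\varepsilon_2^*=\frac{2+(1+r^2)\phi^*}{\tau},\qquad
\theta_0^*=-\theta_1^*=\frac{r^2\phi^*}{\tau}.
\end{equation}
The same rate and parameters are optimal on each fixed network with $\lambda_2=\ell$ and $\lambda_N=1$, when only the masses are unknown.
\end{theorem}

\begin{IEEEproof}
Given $r\in(0,1)$ and $\phi\in(-1,1)$, put $t=r^2$ and consider the parameters
\begin{equation}\label{eq:family}
\vartheta=t\phi,\qquad a=2+(1+t)\phi+\tilde a,\qquad b=-(1+t+2t\phi)+\tilde b .
\end{equation}
Expansion gives the identities
\begin{align}
d_{1,1}(z)&=(z^2-t)(z+\phi)+z(\tilde az+\tilde b),\label{eq:id1}\\
\kappa J_{m,\ell}(t)&=\big[(\kappa-1)(m-\phi)^2+m(m+1)\big]\big[S_m(\phi)-(1-t)\big]-(\tilde bm+\tilde a\phi).\label{eq:id2}
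\end{align}

\emph{Step 1: a necessary condition.}
Suppose that the roots of $d_{1,1}$, $d_{1,\ell}$ and $d_{\mu,\ell}$ lie in $|z|\le r$, where $0<r<1$.
By Theorem \ref{thm:reduce}(i), this is necessary for the rate $r$ in both settings of the theorem.
By \eqref{eq:vieta}, $|\vartheta|\le r^3$, so the parameters have the form \eqref{eq:family} with $|\phi|\le r$.
The inequalities $d_{1,1}(r)\ge0\ge d_{1,1}(-r)$ and \eqref{eq:id1} give $\tilde b\ge|\tilde a|r$.
Hence $\tilde bm+\tilde a\phi\ge0$ for $m\ge1$.
Lemma \ref{lem:jury} gives $J_{m,\ell}(t)\ge0$ for $m=1,\mu$, so \eqref{eq:id2} yields
\begin{equation}\label{eq:nec}
1-r^2\le\min\{S_1(\phi),S_\mu(\phi)\}.
\end{equation}

\emph{Step 2: maximization over $\phi$.}
The variable $y=(1+\phi)/(m-\phi)$ increases on $-1<\phi<m$, and
\[
\frac{2}{S_m(\phi)}=\frac{\kappa-1}{y}+\frac{m}{m+1}\cdot\frac{(1+y)^2}{y}.
\]
The right side is convex in $y>0$ with its minimum at $y_m$.
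Thus $S_m$ increases up to $\phi_m>0$ and then decreases, and $S_m(\phi_m)=(m+1)/(m(1+y_m))$.
We also have
\begin{equation}\label{eq:recip}
\frac{2(1+\phi)}{S_m(\phi)}=\kappa(m-\phi)+1+2\phi+\frac{\phi(1+\phi)}{m-\phi}.
\end{equation}
Therefore, on $(-1,1)$, the difference $S_1-S_\mu$ has the sign of $\Delta\cdot f(\phi)$, where
\[
f(\phi)=\kappa(1-\phi)(\mu-\phi)-\phi(1+\phi).
\]
This convex quadratic satisfies $f(0)>0>f(1)$, and its root in $(0,1)$ is $\phi_c$.
From $\kappa(1-\phi_1)^2=1+\phi_1^2$ we get $f(\phi_1)\ge1-\phi_1>0$, so $\phi_1<\phi_c$.

Consequently, the minimum in \eqref{eq:nec} equals $S_\mu$ on $(-1,\phi_c]$ and equals the decreasing function $S_1$ on $[\phi_c,1)$.
Its largest value is $S_\mu(\phi^*)$.
At $m=\mu$ and $\phi=\phi_c$, the right side of \eqref{eq:recip} is $\kappa(\mu+1)+1-2(\kappa-1)\phi_c=W$.
This gives the two expressions in \eqref{eq:r1}.

\emph{Step 3: sufficiency for the smallest eigenvalue and equal masses.}
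Take any $\phi\in[0,\phi_c]$, set $1-t=S_\mu(\phi)$, and use \eqref{eq:family} with $\tilde a=\tilde b=0$.
For $\phi=\phi^*$, these are the parameters \eqref{eq:gains}.
Since $0<S_\mu(\phi)\le S_1(\phi)<1-\phi^2$, we have $0\le\phi<r<1$ and $0\le\vartheta<r^3$.
By \eqref{eq:id1},
\begin{equation}\label{eq:split}
d_{m,\lambda}(z)=(z-1)^2\big[(m-\lambda)z-(1-\lambda)\vartheta\big]+\lambda(z^2-t)(z+\phi).
\end{equation}
Hence $d_{m,\ell}(r)\ge0\ge d_{m,\ell}(-r)$ for all $m\in[1,\mu]$.
The function $m\mapsto J_{m,\ell}(t)$ is concave, and by \eqref{eq:id2} it is nonnegative at $m=1,\mu$.
By Lemma \ref{lem:jury}, the roots of $d_{m,\ell}$ lie in $|z|\le r$ for all $m\in[1,\mu]$.
The same lemma at a larger radius now gives
\begin{equation}\label{eq:Jpos}
J_{m,\ell}(T)>0\qquad\text{for all }T>t,\ m\in[1,\mu].
\end{equation}

\emph{Step 4: sufficiency for arbitrary networks and masses.}
Suppose that $\chi$ has a root $z$ with $T=|z|^2>t$.
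As $m_iz\ne\vartheta$, Theorem \ref{thm:reduce}(ii) gives
\begin{equation}\label{eq:scalar1}
(z-1)^2+z(az+b)\sum_i\frac{\omega_i}{m_iz-\vartheta}=0,\qquad \lambda:=\sum_i\omega_i\in[\ell,1].
\end{equation}
If $z$ is real, then $0<(z-\vartheta)/(m_iz-\vartheta)\le1$, so $d_{1,\lambda'}(z)=0$ for some $\lambda'\in(0,1]$.
But \eqref{eq:split} shows that $z\,d_{1,\lambda'}(z)>0$. Thus $z$ is not real.

Denote
\[
\nu_i=\frac{\omega_i}{|m_iz-\vartheta|^2},\qquad \nu=\sum_i\nu_i,\qquad
\bar m=\sum_i\frac{\nu_i}{\nu}m_i,\qquad V=\sum_i\frac{\nu_i}{\nu}(m_i-\bar m)^2 .
\]
The sum of fractions in \eqref{eq:scalar1} equals $\nu(\bar m\bar z-\vartheta)$. This has two consequences.
First, $z$ and $\bar z$ are roots of $d_{\bar m,\lambda'}$ with $\lambda'=\nu|\bar mz-\vartheta|^2$.
By \eqref{eq:vieta}, and by expanding $\lambda=\sum_i\nu_i|m_iz-\vartheta|^2$,
\begin{equation}\label{eq:c1}
\lambda'e_{\bar m}(T)=(1-T)(\bar m-\vartheta/T)^2,\qquad \lambda=\lambda'+\nu TV .
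\end{equation}
Second, the real polynomial $(\zeta-1)^2+\nu(a\zeta+b)(\bar mT-\vartheta\zeta)$ vanishes at $\zeta=z$ and $\zeta=\bar z$.
Its constant term is therefore $T$ times its coefficient of $\zeta^2$, that is,
\begin{equation}\label{eq:c2}
1-T=\nu T\,e_{\bar m}(1).
\end{equation}
By \eqref{eq:Jpos}, $e_{\bar m}(1)>0$, so $T<1$.
Then \eqref{eq:Jpos} and $a\vartheta\ge0$ give $0<e_{\bar m}(T)\le e_{\bar m}(1)$.
Combining \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:Jpos}, we obtain
\begin{align*}
\lambda e_{\bar m}(T)&\le(1-T)\big[(\bar m-\vartheta/T)^2+V\big]
=\sum_i\frac{\nu_i}{\nu}(1-T)(m_i-\vartheta/T)^2\\
&<\ell\sum_i\frac{\nu_i}{\nu}e_{m_i}(T)=\ell e_{\bar m}(T).
\end{align*}
This contradicts $\lambda\ge\ell$, so all roots of $\chi$ lie in $|z|\le r$.
\end{IEEEproof}

\begin{remark}\label{rem:one}
For $\mu=1$, we have $\phi^*=r^2$, and Theorem \ref{thm:one} reduces to \cite[Theorem 2]{dai}.
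Fixing $\phi=0$ in the proof gives the memoryless optimum $1-(r_0^*)^2=2/(\mu\kappa+1)$.
For fixed $\mu>1$ and $\kappa\to\infty$, we have $\phi_c\to1$, $\phi_\mu\to\mu$ and $W\sim\kappa\Delta$. Hence
\begin{equation}\label{eq:limit1}
\kappa(1-r_1^*)\to\frac2\Delta,\qquad \frac{1-r_1^*}{1-r_0^*}\to1+\frac1\delta .
\end{equation}
Any fixed tolerance thus reduces the square-root acceleration to a constant factor, however the gains are retuned.
\end{remark}

\subsection{Order of the Optimal Rate with $M$-tap Memory}
We now ask whether a longer memory can compensate for unknown masses.
The first lemma bounds the gains of any robustly stable protocol.
It allows $\ell=0$, which is needed in the next subsection.

\begin{lemma}\label{lem:schwarz}
Let $0\le\ell<1$ and $0<r\le1$.
Suppose that $P_{1,\lambda}$ has no zero in $|w|<1/r$ for any $\lambda\in[\ell,1]$.
Then there is an analytic function $B$ on this disc with $|B(w)|\le r|w|$ and
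\begin{equation}\label{eq:B}
\frac{P_{1,\ell}}{P_{1,1}}=\Big(\frac{1-B}{1+B}\Big)^2,\qquad
\frac{4B}{(1-B)^2}=\frac{(1-\ell)w(a+bw)}{P_{1,\ell}} .
\end{equation}
Moreover, $\max\{|a|,|b|\}\le4/(1-\ell)$.
\end{lemma}

\begin{IEEEproof}
The ratio $P_{1,\ell}/P_{1,1}$ omits $(-\infty,0]$, since otherwise a convex combination of the two polynomials would vanish.
Its principal square root $H$ has $\Re H>0$ and $H(0)=1$.
Put $B=(1-H)/(1+H)$.
Then \eqref{eq:B} holds, and the Schwarz lemma gives $|B(w)|\le r|w|$.
Since $B'(0)=(1-\ell)a/4$, the bound on $a$ follows.

It remains to treat $|b|>|a|$.
By \eqref{eq:B}, the quotient of $B$ by the Blaschke product $w(a+bw)/(b+aw)$ is analytic in the unit disc and equals $(1-\ell)b/4$ at $0$.
By the maximum principle, its modulus is at most $1$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Let $\kappa\ge3$, $\mu\ge1$ and $M\ge1$.
If an $M$-tap protocol has worst-case rate at most $r\in(0,1)$, then
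\[
1-r\le\frac{2}{\sqrt\kappa}\qquad\text{and}\qquad 1-r\le\frac{12}{\kappa}\max\Big\{M,\frac1\Delta\Big\},
\]
where $1/\Delta=\infty$ if $\mu=1$.
\end{lemma}

\begin{IEEEproof}
Put $\sigma=1-r$ and $K=a+b$.
By Theorem \ref{thm:reduce}(i), the roots $z_1,\dots,z_{M+2}$ of $d_{m,\lambda}$ lie in $|z|\le r$ for all $m\in[1,\mu]$ and $\lambda\in[\ell,1]$.
In particular, $\lambda K=d_{m,\lambda}(1)>0$, and Lemma \ref{lem:schwarz} applies.
At $w=1$ it gives $\sqrt\ell\ge(1-r)/(1+r)$, which proves the first bound.

For the second bound, let $\xi_j=(1+z_j)/(1-z_j)$ and $A=(a-b)/K$.
Substituting $w=(1-y)/(1+y)$ in $P_{m,\lambda}(w)=m\prod_j(1-z_jw)$ gives
\begin{equation}\label{eq:Pi}
\begin{aligned}
\Pi_{m,\lambda}(y):=\prod_j(1+\xi_jy)&=(1+y)^{M+2}\frac{P_{m,\lambda}(w)}{\lambda K}\\
&=(1+y)^M\Big[(1-y)(1+Ay)+\frac{4y^2(m+h(w))}{\lambda K}\Big].
\end{aligned}
\end{equation}
The coefficient of $y$ shows that $\sum_j\xi_j=E:=M-1+A$ for all $m$ and $\lambda$.
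Also
\[
\Re\xi_j=\frac{1-|z_j|^2}{|1+z_j|^2}|\xi_j|^2\ge\frac{1-r}{1+r}|\xi_j|^2\ge\frac\sigma2|\xi_j|^2,
\]
so that
\begin{equation}\label{eq:energy}
\sum_j|\xi_j|^2\le2E/\sigma .
\end{equation}

We first vary the mass.
The coefficients of $y^2$ in $\Pi_{\mu,\ell}$ and $\Pi_{1,\ell}$ differ by $4\kappa\Delta/K$.
The corresponding values of $\sum_j\xi_j^2$ thus differ by $8\kappa\Delta/K$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:massbound}
\sigma\kappa\Delta\le KE/2 .
\end{equation}

We next vary the eigenvalue. For $\Re\xi\ge0$ and $y>0$,
\[
y\Re\xi-\tfrac12y^2|\xi|^2\le\log|1+\xi y|\le y\Re\xi+\tfrac12y^2|\xi|^2 .
\]
The linear terms cancel in a ratio, so $\log|\Pi_{1,\ell}(y)/\Pi_{1,1}(y)|\le2Ey^2/\sigma$.
For $0<y<1$, Lemma \ref{lem:schwarz} gives the opposite estimate
\[
\Big|\frac{\Pi_{1,\ell}(y)}{\Pi_{1,1}(y)}\Big|=\kappa\Big|\frac{1-B(w)}{1+B(w)}\Big|^2\ge\kappa\Big(\frac{1-w}{1+w}\Big)^2=\kappa y^2 .
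\]
Taking $y^2=\mathrm e/\kappa<1$, we obtain
\begin{equation}\label{eq:eigbound}
\sigma\kappa\le2\mathrm eE .
\end{equation}

If $A\le M$, then $E\le2M$, and \eqref{eq:eigbound} gives $\sigma\kappa\le4\mathrm eM\le12M$.
If $A>M$, then $E\le2A$, and \eqref{eq:massbound} gives $\sigma\kappa\Delta\le a-b\le8/(1-\ell)\le12$.
\end{IEEEproof}

The matching design adds a frequency-dependent inertia instead of cancelling the existing one.
It uses the Fej\'er-type polynomial
\[
\Psi(\zeta)=\frac{1+\zeta}{1-\zeta}(1-\zeta^M)-1=2\sum_{n=1}^{M-1}\zeta^n+\zeta^M,
\]
for which $\Psi(1)=2M-1$ and $\Psi'(1)=M^2$.

\begin{lemma}\label{lem:design}
Let $M\ge1$, and let $r,\beta\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\frac1r-r\le\frac{M^2(\beta r)^M}{(2M+\Delta)\big(\mu\kappa+2(1-\beta)^{-2}\big)} .
\end{equation}
Put $\gamma=\mu/(2M+2\mu-1)$. Then the protocol defined through \eqref{eq:abh} by
\[
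a=4(1-\gamma),\qquad b=0,\qquad h(w)=\gamma\Psi(\beta rw)
\]
has worst-case rate at most $r$.
\end{lemma}

\begin{IEEEproof}
For $\zeta=p\mathrm e^{\mathrm i\alpha}$ with $0<p<1$ and $0<\alpha<\pi$,
\[
|1-\zeta|^2\frac{\Im\Psi(\zeta)}{\sin\alpha}=2p(1-p^M\cos M\alpha)-(1-p^2)p^M\frac{\sin M\alpha}{\sin\alpha}.
\]
Since $\cos M\alpha\le1$ and $\sin M\alpha\le M\sin\alpha$, this expression is at least its limit as $\alpha\to0$.
That limit is $(1-p)^2p\Psi'(p)$, and $p\Psi'(p)\ge M^2p^M$. Hence
\begin{equation}\label{eq:imag}
\frac{\Im\Psi(\zeta)}{\sin\alpha}\ge\frac{M^2p^M(1-p)^2}{(1-p)^2+4\sin^2(\alpha/2)}>0 .
\end{equation}
Also $\Psi>-1$ on $(-1,1)$.
Thus $m_i+h(w)$ has no zero in $|w|<1/r$, and it exceeds $1-\gamma$ for real $w$ in this disc.
Its modulus is at most $G:=\mu+\gamma(2M-1)=2\mu(1-\gamma)$.

Suppose that $\chi(1/w)=0$ with $0<|w|<1/r$. Equation \eqref{eq:scalar} becomes
\begin{equation}\label{eq:scalarM}
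2-w-\frac1w=a\sum_i\frac{\omega_i}{m_i+h(w)} .
\end{equation}
For real $w$, the right side lies in $(0,4)$ and the left side does not.
By conjugation, we may therefore take $w=\varrho\mathrm e^{\mathrm i\alpha}$ with $0<\alpha<\pi$.
Let $\nu=a\sum_i\omega_i|m_i+h(w)|^{-2}$, so that $\nu\ge a/(\kappa G^2)$.
The imaginary parts and the moduli in \eqref{eq:scalarM} give
\[
\varrho-\frac1\varrho=\nu\frac{\Im h(w)}{\sin\alpha},\qquad
4\sin^2\frac\alpha2\le\frac{|1-w|^2}{\varrho}\le G\nu .
\]
In particular $\varrho>1$, and $p=\beta r\varrho$ lies in $(\beta r,\beta)$. By \eqref{eq:imag},
\[
\frac1r-r>\varrho-\frac1\varrho\ge\frac{\gamma M^2p^M}{\nu^{-1}+G(1-p)^{-2}}\ge\frac{\gamma M^2(\beta r)^M}{\kappa G^2/a+G(1-\beta)^{-2}} .
\]
Since $G^2/a=\mu^2(1-\gamma)$ and $\mu(1-\gamma)/\gamma=2M+\Delta$, the last expression is the right side of \eqref{eq:cond}.
This is a contradiction.
\end{IEEEproof}

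\begin{theorem}\label{thm:order}
Let $\kappa\ge3$, $1\le\mu\le2$ and $M\ge1$. Then
\[
\frac{g}{250}\le1-r_M^*(\kappa,\mu)\le12g,\qquad\text{where}\quad
g=\min\Big\{\frac1{\sqrt\kappa},\ \frac1\kappa\max\Big\{M,\frac1\Delta\Big\}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Lemma \ref{lem:converse}.
For the lower bound, Theorem \ref{thm:one} gives $1-(r_1^*)^2\ge S_\mu(\phi_c)\ge2/W$, and $W^2\le\kappa^2\Delta^2+15\kappa$. Hence
\begin{equation}\label{eq:low1}
1-r_M^*\ge1-r_1^*\ge\frac1W\ge\frac14\min\Big\{\frac1{\sqrt\kappa},\frac1{\kappa\Delta}\Big\}.
\end{equation}

Next, suppose $M\le\sqrt\kappa$, and take $\beta=1-1/(2M)$ and $r=1-M/(125\kappa)$.
Bernoulli's inequality gives $\beta^M\ge1/2$ and $r^{M+1}\ge123/125$.
Since $2M+\Delta\le3M$ and $\mu\kappa+8M^2\le10\kappa$, the right side of \eqref{eq:cond} is at least
\[
\frac{Mr^M}{60\kappa}\ge\frac{2M}{125\kappa r}\ge\frac1r-r .
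\]
Lemma \ref{lem:design} gives $1-r_M^*\ge M/(125\kappa)$.
If $M>\sqrt\kappa$, use only $\lfloor\sqrt\kappa\rfloor\ge\sqrt\kappa/2$ taps.
In both cases,
\begin{equation}\label{eq:lowM}
1-r_M^*\ge\frac1{250}\min\Big\{\frac1{\sqrt\kappa},\frac M\kappa\Big\}.
\end{equation}
The larger of the two minima in \eqref{eq:low1} and \eqref{eq:lowM} is $g$.
\end{IEEEproof}

\begin{remark}
Since $2\delta\le\Delta\le3\delta$, the optimal time constant $1/(1-r_M^*)$ is of order
$\sqrt\kappa+\kappa\min\{\delta,1/M\}$, uniformly in the three parameters.
The benefits of accurate masses and of long memory do not multiply: only the larger of $1/\delta$ and $M$ affects the order.
\end{remark}

\subsection{Number of Taps Needed to Improve on One Tap}
Theorem \ref{thm:order} shows that extra taps change the order only beyond $M\approx1/\delta$.
The next result shows that, below a threshold of this size, they do not even change the leading constant.

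\begin{theorem}\label{thm:threshold}
Fix $\mu>1$ and $M\ge1$. Then
\begin{equation}\label{eq:const}
\max\Big\{\frac2\Delta,\frac{M^2}{2\mu(2M+\Delta)}\Big\}\le\liminf_{\kappa\to\infty}\kappa(1-r_M^*)
\le\limsup_{\kappa\to\infty}\kappa(1-r_M^*)\le\max\Big\{\frac2\Delta,\frac{M}{2(\mu+1)}\Big\}.
\end{equation}
In particular,
\\(i) if $M\le4/\delta$, then $(1-r_M^*)/(1-r_1^*)\to1$ as $\kappa\to\infty$;
\\(ii) if $\mu\le3$ and $M\ge4/\delta+5$, then the lower limit of this ratio exceeds $1$.
\end{theorem}

\begin{IEEEproof}
The lower bound $2/\Delta$ follows from \eqref{eq:limit1}.
If $0<c<M^2\beta^M/(2\mu(2M+\Delta))$, then $r=1-c/\kappa$ satisfies \eqref{eq:cond} for all large $\kappa$.
Letting $\beta\to1$ proves the first inequality in \eqref{eq:const}.
Denote the upper limit by $\bar c$. It is positive, and it is finite by Lemma \ref{lem:converse}.

\emph{Step 1: a limiting protocol.}
Choose $\kappa_n=1/\ell_n\to\infty$ and protocols $(a_n,b_n,h_n)$ whose worst-case rates $r_n\in(0,1)$ satisfy $\kappa_n(1-r_n)\to\bar c$.
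By Lemma \ref{lem:schwarz}, $|a_n|,|b_n|\le4/(1-\ell_n)$.
The corresponding polynomials $d_{1,1}$ are monic of degree $M+2$ with roots in the unit disc.
Their coefficients, and hence those of $h_n$, are bounded.

Pass to a subsequence converging to $(a,b,h)$.
By Hurwitz's theorem, the limiting $P_{1,\lambda}$ has no zero in $|w|<1$ for any $\lambda\in[0,1]$.
In particular, $1+h$ has no zero there, and $1+h(1)\ge0$.
Moreover, $a\le4$ and $q:=(a+b)/4\in[0,2]$.

\emph{Step 2: the two slow roots.}
Since $\mu+h(1)\ge\Delta>0$, there is a circle $\Gamma$ about $1$, of radius less than $1$, on and inside which $\mu+h\ne0$.
For the $n$th protocol,
\[
P_{\mu,\ell_n}=(1-w)^2(\mu+h_n)(1+\ell_nF_n),\qquad F_n(w)=\frac{w(a_n+b_nw)}{(1-w)^2(\mu+h_n(w))},
\]
and $F_n$ converges uniformly on $\Gamma$.
For large $n$, Rouch\'e's theorem gives exactly two roots $w_1,w_2$ inside $\Gamma$.
The residue theorem and an integration by parts give
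\[
\log w_1+\log w_2=-\frac1{2\pi\mathrm i}\oint_\Gamma\log(1+\ell_nF_n)\frac{dw}w
=-\ell_n\frac{d}{dw}\frac{a+bw}{\mu+h(w)}\bigg|_{w=1}+o(\ell_n).
\]
Both roots satisfy $\log|w_j|\ge-\log r_n\ge1-r_n$. Therefore
\begin{equation}\label{eq:cbar}
\bar c\le\frac{4q\,h'(1)-b\big(\mu+h(1)\big)}{2\big(\mu+h(1)\big)^2}.
\end{equation}

\emph{Step 3: a bound on $h'(1)$.}
Consider $R(w)=1+h(w)-(a+bw)/4$, which has degree at most $M$.
Lemma \ref{lem:schwarz} with $\ell=0$ and $r=1$ gives
\[
\frac{B(w)}{(1-B(w))^2}=\frac{w}{(1-w)^2}\cdot\frac{a+bw}{4(1+h(w))}.
\]
Suppose that $R(w_0)=0$ with $|w_0|<1$, so that the last factor equals $1$ at $w_0$.
If $w_0=0$, then $B'(0)=1$.
If $w_0\ne0$, then $B(w_0)=w_0$, because $w/(1-w)^2$ is injective in the unit disc.
In either case, the Schwarz lemma forces $B(w)\equiv w$, and so $R\equiv0$.

Thus either $R\equiv0$, or $R$ has no zero in the unit disc and $R(0)=1-a/4>0$.
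In both cases,
\begin{equation}\label{eq:R}
\rho:=R(1)\ge0,\qquad R'(1)\le M\rho/2 .
\end{equation}
Indeed, $R\ge0$ on $[0,1]$, which also gives $R'(1)\le0$ if $\rho=0$.
If $\rho>0$, then $R'(1)/\rho$ is the sum of $\Re\frac1{1-\zeta}$ over the roots $\zeta$ of $R$, and each term is at most $1/2$ because $|\zeta|\ge1$.

\emph{Step 4: the final estimate.}
We have $\mu+h(1)=\rho+\Delta+q$, $h'(1)=R'(1)+b/4$ and $-b=a-4q\le4(1-q)$.
With \eqref{eq:R}, the bound \eqref{eq:cbar} becomes
\[
\bar c\le\frac{4qR'(1)-b(\rho+\Delta)}{2(\rho+\Delta+q)^2}\le\frac{Mq\rho+2(1-q)(\rho+\Delta)}{(\rho+\Delta+q)^2}.
\]
Let $C$ be the right side of \eqref{eq:const}, so that $2\le C\Delta$ and $M\le C(4+2\Delta)$.
If $q\le1$, the last numerator is at most $C[(4+2\Delta)q\rho+\Delta(1-q)(\rho+\Delta)]$.
The denominator exceeds this bracket by
\[
(\rho-q)^2+\Delta\rho(1-q)+q\Delta(2+\Delta)\ge0 .
\]
If $1\le q\le2$, the numerator is at most
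\[
C(4+2\Delta)q\rho\le4C\rho(q+\Delta)\le C(\rho+\Delta+q)^2 .
\]
Hence $\bar c\le C$, and \eqref{eq:const} is proved.

The condition $M\le4/\delta$ is equivalent to $M/(2(\mu+1))\le2/\Delta$, which gives (i).
For (ii), note that $8\mu/\Delta=4/\delta+4$.
The assumptions give $M\ge8\mu/\Delta+1$ and $4\mu/M<\Delta/2\le1$.
Thus $M>8\mu/\Delta+4\mu/M$, which is equivalent to $M^2/(2\mu(2M+\Delta))>2/\Delta$.
\end{IEEEproof}

\begin{remark}
For $M>4/\delta$, we do not determine the exact constant.
The two sides of \eqref{eq:const} then differ by a factor of at most $(1+\delta)(1+\Delta/(2M))$.
Statement (i) concerns the leading term, and does not exclude small gains from extra taps at finite $\kappa$.
\end{remark}

\section{Extension to Formation Control and Input Memory}
Let $p_1,\dots,p_N$ describe a desired formation.
If $x_i$ is replaced by $x_i-p_i$ in \eqref{eq:protocol}, the shifted positions obey the same closed loop as before.
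Theorems \ref{thm:one}--\ref{thm:threshold} therefore hold for formation control without change.

The limitation they describe comes from the choice of the stored signal.
Consider instead
\begin{equation}\label{eq:input}
u_i(k)=\varepsilon_1\sum_ja_{ij}\big(x_j(k)-p_j-x_i(k)+p_i\big)+\varepsilon_2\sum_ja_{ij}\big(v_j(k)-v_i(k)\big)+\tau\theta_0u_i(k-1),
\end{equation}
with $u_i(-1)=0$.
For unit masses, this is the one-tap velocity protocol, because $\tau u_i(k-1)=v_i(k)-v_i(k-1)$.
For other masses, it cancels the same fraction of every agent's inertia.
The following corollary needs only the case $\mu=1$ of Theorem \ref{thm:one}.

\begin{corollary}\label{cor:input}
Use \eqref{eq:input} with the parameters \eqref{eq:gains} computed for the pair $(\mu\kappa,1)$ in place of $(\kappa,\mu)$.
Then, on every $\mathcal G\in\mathbb G_\kappa$ and for all masses in $[1,\mu]$, the formation is reached with rate at most $r$, where
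\[
1-r^2=\frac{2}{1+\sqrt{2\mu\kappa-1}} .
\]
\end{corollary}

\begin{IEEEproof}
Since $\tau u_i(k-1)=m_i(v_i(k)-v_i(k-1))$, the closed loop is the unit-mass one-tap system with $\mathcal L$ replaced by $D^{-1}\mathcal L$.
This matrix is diagonalizable, with kernel spanned by $\bm1$.
Its nonzero eigenvalues are those of $U^TD^{-1}U$, and lie in $[1/(\mu\kappa),1]$.
Apply Theorem \ref{thm:one} to each mode. The remaining centroid root is $\tau\theta_0=r^4$.
\end{IEEEproof}

\section{Numerical Examples}
This section evaluates the formulas for $\mu=1.1$, that is, for a mass tolerance $\delta=1/21\approx4.8\%$.

\subsection{Convergence rate with different eigenratios}
For $\kappa=100$, we have $W=31$, $\phi^*=\phi_c=10/11$ and $(r_1^*)^2=299/341$.
The optimal parameters are $\tau^2\varepsilon_1^*\approx0.235$, $\tau\varepsilon_2^*\approx3.706$ and $\tau\theta_0^*\approx0.797$.
Table \ref{tab:one} lists $1/(1-r^2)$ for three eigenratios.
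The tolerance costs little at $\kappa=10^2$, but slows the best one-tap velocity protocol by a factor of about $35$ at $\kappa=10^6$.

\begin{table}[htbp]
\centering
\caption{Values of $1/(1-r^2)$}\label{tab:one}
\begin{tabular}{lrrr}
\toprule
&$\kappa=10^2$&$\kappa=10^4$&$\kappa=10^6$\\ \midrule
No memory, $\mu=1.1$&55.5&5500.5&550000.5\\
One velocity tap, $\mu=1$ \cite{dai}&7.55&71.2&707.6\\
One velocity tap, $\mu=1.1$ (Theorem \ref{thm:one})&8.12&260.8&25011\\
One input tap, $\mu=1.1$ (Corollary \ref{cor:input})&7.90&74.7&742.1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence rate with different numbers of taps}
Table \ref{tab:M} lists the bounds of Theorem \ref{thm:threshold}.
Without memory, the limit of $\kappa(1-r_0^*)$ is $1/1.1$.
The first tap multiplies it by $22$, the next $83$ taps leave it unchanged, and $89$ taps give a strict improvement.

\begin{table}[htbp]
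\centering
\caption{Bounds on $\kappa(1-r_M^*)$ as $\kappa\to\infty$, for $\mu=1.1$}\label{tab:M}
\begin{tabular}{lcccc}
\toprule
&$1\le M\le84$&$M=89$&$M=200$&$M=1000$\\ \midrule
Lower bound&20&20.2&45.4&227.2\\
Upper bound&20&21.2&47.7&238.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how unknown masses limit the acceleration of second-order consensus by velocity memory.
The one-tap problem has been solved in closed form, including unequal masses.
For $M$ taps and $\delta\le1/3$, the optimal worst-case time constant is of order $\sqrt\kappa+\kappa\min\{\delta,1/M\}$, and the leading constant first improves between $4/\delta$ and $\lceil4/\delta\rceil+5$ taps.
One stored input retains the square-root acceleration for every fixed tolerance.
The exact leading constant for $M>4/\delta$ remains open.

\end{document}
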